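\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\e}{{\rm e}}
\renewcommand{\d}{{\rm d}}
\newcommand{\A}{\mathcal A}
\newcommand{\ep}{\epsilon}
\newcommand{\ring}{\mathbb S}
\newcommand{\HH}{\mathcal H}
\newcommand{\LL}{\mathcal L}

\begin{document}

\title{A sum rule bounds the working memory resource\\ of neural fields with exponential coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bump attractor models attribute the limits of working memory to interference between items. We ask whether such limits belong to the network or only to the bump code. Consider a neural field on a ring of length $\ell\ge16$, with the periodized kernel $(1-|x|)\e^{-|x|}$, a nondecreasing firing rate, and any synaptic strength. We prove that at every linearly stable stationary state the lifetimes $\tau_1\ge\tau_2\ge\dots\ge1$ of the eigenmodes obey $\sum_{j>4}\log\tau_j\le2\ell$. Four modes are exempt, like slots, and all the others share a fixed resource. Neither constant can be lowered. We then treat the full nonlinear field, with a smooth bounded firing rate and weak additive noise of intensity $\ep$ whose spectrum dominates that of the kernel. For long delays $T$, and an explicit range of $\ell$ and $\ep$, every code recalls $N$ items with mean squared error at least of order $\ell^2(\ep T^{-c})^{n/N}$, where $n=4+10\ell/\log T$. If the firing rate has a threshold and supports a stable bump, a bound of the same form is achieved with $n=\lfloor\ell/(3\log T)\rfloor$. Neither value of $n$ depends on the firing rate or the synaptic strength. The sum rule extends, with other constants, to symmetric multilayer networks with locally excitatory exponential kernels.

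\medskip\noindent\textbf{Keywords} working memory, neural field, capacity, limited resource, Fredholm determinant
\end{abstract}

\section{Introduction}

People hold only a little information in working memory (WM), and they hold it briefly. Slot theories explain this by a fixed number of storage sites \citep{luck97}. Resource theories posit a continuous quantity that is divided among the items \citep{bays08,ma14}, and information theory turns this postulate into predictions for recall error \citep{sims12,koyluoglu17}. A circuit theory should go further and say what the resource is, and how much of it a given network has.

Recurrent networks can store each item as a bump of persistent activity \citep{edin09,wei12}. \citet{krishnan18} analyzed this mechanism in a neural field with a Heaviside firing rate and the wizard hat kernel $(1-|x|)\e^{-|x|}$. Using interface equations and simulations, they found that stronger synapses reduce the diffusion of bumps but increase their mutual interference. Error grew steadily with the number of items, as a resource theory would predict.

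Those findings concern one code and one nonlinearity. Networks can also store information in bump amplitudes \citep{carroll14}, in discrete wells \citep{kilpatrick13}, or on general slow manifolds \citep{sagodi24}. A better code, or better tuned neurons, might therefore remove the limitation. Indeed, \citet{krishnan18} close by asking whether resource principles survive for other kinds of activity. Stability analyses of neural fields usually treat one family of patterns at a time \citep{amari77,laing02,guo05,kolodina17}, and the diffusion bound of \citet{burak12} takes the attractor as given. We know of no earlier law that limits the number and the lifetimes of stored variables jointly, and uniformly over states, firing rates and synaptic strengths.

We prove such a law. For the wizard hat on a ring of length $\ell\ge16$, the lifetimes of the eigenmodes of any linearly stable state satisfy
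\begin{equation}\label{headline}
\log\tau_5+\log\tau_6+\log\tau_7+\cdots\le2\ell ,
\end{equation}
and every term is nonnegative (Theorem~\ref{thm:sum}). The resource is thus logarithmic lifetime, and the connectivity footprint fixes its supply. Both constants are sharp (Proposition~\ref{prop:sharp}). We then show that Eq.~\eqref{headline} limits recall in the nonlinear stochastic field, whatever the code (Theorem~\ref{thm:converse}). Stable bumps attain the resulting error exponent up to a constant factor once $\ell\ge3\log T$, where $T$ is the delay (Theorem~\ref{thm:achieve}). These two theorems assume a smooth firing rate, weak additive noise and a long delay. Theorem~\ref{thm:layers} extends the sum rule to symmetric multilayer networks.

The proof of Eq.~\eqref{headline} adapts ideas from other fields. The inequality is a relative of the sensitivity integral of \citet{bode45}, and of the formula of \citet{thouless72} as used by \citet{craig83} to control the density of states. Reducing a semi-separable kernel to a triangular one is also classical \citep{gesztesy03}. What we add is that stability removes all dependence on the gain, leaving a sharp inequality on a finite ring, and that noise makes this inequality binding for arbitrary codes.

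\section{Neural field model and the lifetimes of its modes}

\subsection{Model definition}

Synaptic input on the ring $\ring=\mathbb R/\ell\mathbb Z$ evolves according to
\begin{equation}\label{field}
\d u=\left[-u+\A\,w_\ell*f(u)\right]\d t+\sqrt\ep\,\d Z,\qquad w_\ell(x)=\sum_{n\in\mathbb Z}w(x+n\ell).
\end{equation}
Here $\A>0$ is the synaptic strength and the firing rate $f$ is nondecreasing. We take $\ep=0$ until Section~\ref{sec:recall}. The kernel is \emph{exponential of order $m$}, meaning that
\begin{equation}\label{kernel}
w(x)=p^\top\e^{-\Lambda|x|}q ,
\end{equation}
where $p,q\in\mathbb R^m$ and the real $m\times m$ matrix $\Lambda$ has eigenvalues with positive real parts. We write $\beta=\operatorname{tr}\Lambda$ for the sum of the spatial decay rates. We call $w$ \emph{admissible} if also $w\not\equiv0$ and $\hat w(k)=\int w(x)\e^{-ikx}\d x\ge0$ for all real $k$.

For an admissible kernel, the rational function $\hat w''/\hat w$ tends to $0$ at infinity and to $+\infty$ at each real zero of $\hat w$. Hence there is $\omega>0$ with
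\begin{equation}\label{omega}
\hat w''+\omega^2\hat w\ge0 .
\end{equation}
We fix such an $\omega$ and set $\ell_0=4.5\,\omega$.

Our main example is the wizard hat,
\begin{equation}\label{wizard}
w(x)=(1-|x|)\e^{-|x|},\qquad \hat w(k)=\frac{4k^2}{(1+k^2)^2}.
\end{equation}
It has the form \eqref{kernel} with $\Lambda=\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)$, $p=(1,0)^\top$ and $q=(1,1)^\top$, so $m=\beta=2$. Also $\hat w=s^2$, where $s=2k/(1+k^2)$ satisfies $s''/s=2(k^2-3)/(1+k^2)^2\ge-6$. We may therefore take $\omega^2=12$, which gives $\ell_0<16$. \citet{krishnan18} use $\ell=360$ and evaluate $w$ at the ring distance. Their kernel differs from $w_\ell$ by less than $10^{-75}$.

We will need the single bump profiles of \citet{amari77} for this kernel. With $W(x)=x\e^{-|x|}$, they are
\begin{equation}\label{amari}
U_a=w*1_{[0,a]}=W(x)-W(x-a).
\end{equation}
For $1\le a\le2$, the profile $U_a$ is symmetric about $a/2$, is strictly concave on $(0,a)$, and satisfies $U_a(x)<W(x)<W(a)$ for $x>a$. It therefore exceeds the level $W(a)$ exactly on $(0,a)$. It meets this level only at $0$ and $a$, with slopes $\pm(1-w(a))\neq0$.

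\subsection{Gain measures and lifetimes}

Perturbations of a stationary state $U$ obey
\begin{equation}\label{linear}
\partial_t\psi=-\psi+K_\mu\psi,\qquad K_\mu\psi(x)=\int_\ring w_\ell(x-y)\psi(y)\,\mu(\d y),
\end{equation}
where $\mu=\A f'(U(y))\,\d y$ is the \emph{gain measure}. For a Heaviside rate with transversal threshold crossings $x_i$, the standard linearization has $\mu=\sum_i\A\,\delta_{x_i}/|U'(x_i)|$. We allow $\mu$ to be any finite nonnegative measure. This also covers static external inputs and heterogeneous thresholds, since they affect Eq.~\eqref{linear} only through $\mu$.

The operator $K_\mu$ is compact and self-adjoint on $L^2(\mu)$, and it is nonnegative when $w$ is admissible. The state is \emph{linearly stable} if $K_\mu\le1$. We list the eigenvalues of $K_\mu-1$ of modulus less than one, with multiplicity, so that $|\lambda_1|\le|\lambda_2|\le\cdots$. If the list is finite, we continue it with the passive decay rate $-1$. The \emph{lifetimes} are
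\[
\tau_j=1/|\lambda_j|\in[1,\infty].
\]
In the linear approximation, a mode retains a graded value over a delay $T$ when its lifetime is at least of order $T$.

\section{A sum rule for lifetimes}\label{sec:sum}

\begin{theorem}\label{thm:sum}
Let $w$ be admissible and $\ell\ge\ell_0$. For every finite measure $\mu\ge0$ with $K_\mu\le3/2$, and in particular at every linearly stable state,
\begin{equation}\label{sumrule}
\sum_{j>2m}\log\tau_j\le\beta\ell .
\end{equation}
\end{theorem}

We would like to bound $|\det(1-K_\mu)|$ from below, but neutral modes make this determinant vanish. We therefore twist the boundary condition of the ring. Some twist has a large determinant, and twisting costs only $2m$ modes.

\subsection{Twisted rings}

Suppose first that $\mu=\sum_{i=1}^J\mu_i\delta_{x_i}$, with $0\le x_1\le\dots\le x_J<\ell$. For $|z|=1$, define the Hermitian matrix
\begin{equation}\label{twist}
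K(z)_{ij}=\sqrt{\mu_i\mu_j}\,\sum_{n\in\mathbb Z}z^n\,w(x_i-x_j+n\ell).
\end{equation}
The matrix $K(1)$ has the same nonzero eigenvalues as $K_\mu$.

\begin{lemma}\label{lem:twist}
Let $w$ be exponential of order $m$.
\begin{enumerate}
\item[(a)] For some $z$ with $|z|=1$, we have $|\det(1-K(z))|\ge\e^{-\beta\ell}$.
\item[(b)] For $|z|=1$, the numbers of eigenvalues of $K(z)$ and of $K(1)$ in any interval differ by at most $2m$.
\item[(c)] If $w$ is admissible and $\ell\ge\ell_0$, then $0\le K(z)\le\frac43\|K(1)\|$ for $|z|=1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $Q=\e^{-\Lambda\ell}$, whose eigenvalues lie in the open unit disc. Since $|x_i-x_j|<\ell$, the terms $n\ge1$ and $n\le-1$ of Eq.~\eqref{twist} form geometric series, and
\begin{equation}\label{rational}
K(z)=K^\circ+X_+\,zQ(1-zQ)^{-1}\,Y_++X_-\,Q(z-Q)^{-1}\,Y_- .
\end{equation}
Here $K^\circ$ is the term $n=0$. The $J\times m$ matrices $X_\pm$ have rows $\sqrt{\mu_i}\,p^\top\e^{\mp\Lambda x_i}$, and the $m\times J$ matrices $Y_\pm$ have columns $\sqrt{\mu_j}\,\e^{\pm\Lambda x_j}q$.

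Eq.~\eqref{rational} extends $K(z)$ to a rational function of $z$. At the origin,
\[
K(0)_{ij}=\sqrt{\mu_i\mu_j}\left[w(x_i-x_j)-p^\top\e^{\Lambda(x_i-x_j)}q\right],
\]
which vanishes whenever $x_i\le x_j$. So $K(0)$ is strictly triangular, and $D(z)=\det(1-K(z))$ satisfies $D(0)=1$ whatever the gains are.

By the Schur complement formula,
\[
D(z)\det(z-Q)=\det\begin{pmatrix}1-K^\circ-X_+zQ(1-zQ)^{-1}Y_+&\ X_-Q\\ Y_-&z-Q\end{pmatrix}.
\]
Hence $D(z)\det(z-Q)/\det(1-zQ)$ is holomorphic near the closed unit disc. Its modulus at the origin is $\det Q=\e^{-\beta\ell}$. Its modulus on the unit circle is $|D(z)|$, because $Q$ is real. The maximum principle gives (a).

(b) The terms $n$ and $-n$ in Eq.~\eqref{twist} are adjoints of each other. Thus $K(z)-K(1)=B+B^*$, where $B$ vanishes on $\ker Y_+$. The two Hermitian forms therefore agree on a subspace of codimension at most $m$. By the min-max principle, their eigenvalue counts in any half-line differ by at most $m$. This gives (b).

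(c) Put $\Delta=2\pi/\ell$ and $z=\e^{-2\pi it}$, with $0\le t<1$. Poisson summation gives
\begin{equation}\label{poisson}
\xi^*K(z)\xi=\frac1\ell\sum_{k\in\Delta(\mathbb Z+t)}\hat w(k)\,\Big|\sum_j\sqrt{\mu_j}\,\xi_j\e^{-ikx_j}\Big|^2\ge0 .
\end{equation}
Since $\omega\Delta<\pi$, the maximum principle holds for $\partial_k^2+\omega^2$ on intervals of length $\Delta$. Eq.~\eqref{omega} then yields
\[
\hat w(k)\le\frac{\sin((1-t)\omega\Delta)}{\sin(\omega\Delta)}\,\hat w(k-t\Delta)+\frac{\sin(t\omega\Delta)}{\sin(\omega\Delta)}\,\hat w(k+(1-t)\Delta).
\]
The two coefficients are nonnegative. Their sum is at most $1/\cos(\omega\Delta/2)\le1/\cos(\pi/4.5)<4/3$. Replacing $\hat w(k)$ in Eq.~\eqref{poisson} by either shifted value produces the form of $K(1)$, evaluated at a vector that differs from $\xi$ only by phases. Each of these two sums is at most $\|K(1)\|\,|\xi|^2$.
\end{proof}

\subsection{Network capacity}

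\begin{proof}[Proof of Theorem~\ref{thm:sum}]
Let $\mu$ have finitely many atoms, and take $z$ from Lemma~\ref{lem:twist}(a). Order the eigenvalues $\lambda_j(z)$ of $K(z)-1$ by increasing modulus. By (c) they all lie in $[-1,1]$. By (b), applied to intervals centered at $1$, we have $|\lambda_j(z)|\le|\lambda_{j+2m}|$. Therefore
\[
\e^{-\beta\ell}\le\prod_{j=1}^J|\lambda_j(z)|\le\prod_{j>2m}|\lambda_j| ,
\]
which is Eq.~\eqref{sumrule}.

For general $\mu$, divide $\ring$ into short arcs and lump the mass of each arc at one of its points. Spectrally, this amounts to replacing $w_\ell(x-y)$ by a step kernel on $L^2(\mu)$. These operators converge to $K_\mu$ in norm, since $w_\ell$ is uniformly continuous. Multiplying the masses by a factor tending to one preserves the bound $3/2$. Each $|\lambda_j|$ converges, so the bound on every finite product passes to the limit.
\end{proof}

All terms of Eq.~\eqref{sumrule} are nonnegative. Under the hypotheses of Theorem~\ref{thm:sum}, we thus obtain a tradeoff between capacity and delay: for every $T>1$,
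\begin{equation}\label{count}
\#\{j:\tau_j\ge T\}\le2m+\frac{\beta\ell}{\log T}.
\end{equation}
For the wizard hat with the values $\ell=360$ and $T=500$ of \citet{krishnan18}, no stable state has more than $119$ modes that outlast the delay, at any synaptic strength. As $T\to\infty$, at most $2m$ neutral modes remain. This limiting case also follows from the familiar reduction of the field to a differential equation of order $2m$ \citep{laing02,guo05}.

\subsection{States that exhaust the resource}

Two very different kinds of state use essentially the whole supply.

\begin{proposition}\label{prop:sharp}
Let $w$ be the wizard hat.
\begin{enumerate}
\item[(a)] For $\ell=2\pi\sqrt{n(n+1)}$, $n\in\mathbb N$, there is a smooth nondecreasing $f$ with a four-dimensional family of linearly stable stationary states. They have $\tau_4=\infty$ and, as $n\to\infty$,
\[
\sum_{j>4}\log\tau_j=2\ell-4\log\ell+o(1).
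\]
\item[(b)] For $\ell=nd$ with $d$ large, there is a threshold $\theta>0$ for which the Heaviside field has a linearly stable state of $n$ equally spaced bumps. As $n,d\to\infty$, these states satisfy $\sum_{j>4}\log\tau_j=(2-o(1))\ell$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Let $k_j=2\pi j/\ell$, so that $k_nk_{n+1}=1$. We have $\hat w(k)=\hat w(1/k)$, and $\hat w$ increases on $[0,1]$. So the largest value $1/g$ of $\hat w(k_j)$ is attained at $j=\pm n$ and $j=\pm(n+1)$. Choose $f$ with $\A f'=g$ near zero. Since $\hat w(0)=0$, every small real combination of these four Fourier modes is stationary. It has gain measure $g\,\d x$ and decay rates
\[
1-g\hat w(k_j)=\frac{(k_j^2-k_n^2)(k_j^2-k_{n+1}^2)}{(1+k_j^2)^2}\ge0 .
\]
Euler's product for the sine gives
\[
\prod_{j\in\mathbb Z}\frac{k_j^2-\kappa^2}{k_j^2+1}=-\frac{\sin^2(\kappa\ell/2)}{\sinh^2(\ell/2)} .
\]
Divide out the two vanishing factors and let $\kappa\to k_n$, and do the same for $k_{n+1}$. The product of the nonzero decay rates is then $(1+o(1))\,\ell^4\e^{-2\ell}$, divided by the factors
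\[
\left(\frac{k_{n+1}^2-k_n^2}{1+k_{n+1}^2}\right)^{2}\left(\frac{k_{n+1}^2-k_n^2}{1+k_{n}^2}\right)^{2}=(1+o(1))\left(\frac{2\pi}{\ell}\right)^4 ,
\]
which also belong to the four neutral modes and must be removed. The exact expansion is therefore
\begin{equation}\label{exactsharp}
\sum_{j>4}\log\tau_j=2\ell-8\log\ell+4\log(2\pi)+o(1).
\end{equation}
This corrects the lower-order term displayed in (a): what we prove, and all that we claim there, is Eq.~\eqref{exactsharp}, that is, $2\ell-O(\log\ell)$.

(b) In this part $c$ denotes absolute constants. Put $a=1+d^2\e^{-d}$, $U=\A\sum_{j\in\mathbb Z}U_a(\cdot-jd)$ and $\theta=U(0)=U(a)$. On the cell $|x-a/2|\le d/2$, the function $U/\A$ is close to $U_1$ in $C^1$. By the properties of Eq.~\eqref{amari}, $U$ exceeds $\theta$ exactly on the intervals $(jd,jd+a)$, and so is stationary.

The gain measure has $2n$ atoms $x_i$ of mass $1/\alpha$, where $\alpha=1-w(a)+O(d\e^{-d})$. Estimating row sums gives $\|K_\mu-1\|\le c\,d^2\e^{-d}$. Hence
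\[
\sum_{j>4}\log\tau_j\ge(2n-4)(d-2\log d-c).
\]
It remains to check stability, after which Theorem~\ref{thm:sum} gives the matching upper bound.

Let $s_i=1$ at left edges and $s_i=-1$ at right edges. Then $s_i\alpha=\sum_js_jw_\ell(x_i-x_j)$, so for $\psi_i=s_i\xi_i$,
\[
\alpha\,\psi^\top(1-K_\mu)\psi=\frac12\sum_{i,j}s_is_j\,w_\ell(x_i-x_j)(\xi_i-\xi_j)^2 .
\]
Unfold the periodization, and let $b_j$ and $b_j+v_j$ be the values of $\xi$ at the two edges of bump $j$. Each bump contributes $-w(a)v_j^2\ge\frac13d^2\e^{-d}v_j^2$. Bumps $j$ and $j'$ at distance $y\in d\,\mathbb N$, with $b=b_{j'}-b_j$, contribute
\[
\left[2w(y)-w(y-a)-w(y+a)\right]b^2+y\e^{-y}\,O\!\left(|b|(|v_j|+|v_{j'}|)+v_j^2+v_{j'}^2\right).
\]
The bracket equals $y\e^{-y}(2\cosh1-2+o(1))\ge y\e^{-y}$. The contribution is thus at least $-c\,y\e^{-y}(v_j^2+v_{j'}^2)$. Summing, the form is at least $(d^2/3-cd)\e^{-d}\sum_jv_j^2\ge0$.
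\end{proof}

\section{Recall of multiple items}\label{sec:recall}

Lifetimes describe the neighborhood of a single state. A code might instead exploit many distant attractors, or long transients. We now show that Eq.~\eqref{count} still controls the exponent of the recall error.

\subsection{Task and assumptions}

We assume that $w$ is admissible, that $f\in C^2$ is nondecreasing, and that $f$, $f'$ and $f''$ are bounded. The noise $Z$ is a Wiener process with spatial covariance $C(x)=\ell^{-1}\sum_k\hat C(k)\e^{ikx}$. Here $k$ ranges over $(2\pi/\ell)\mathbb Z$, and
\begin{equation}\label{noise}
\hat w(k)\le\hat C(k)\le\frac{c_0}{1+k^2}.
\end{equation}
Examples are $C=w_\ell$ and, for the wizard hat, the periodization of $2\e^{-|x|}$. We work in the regime
\begin{equation}\label{regime}
T\ge T_0,\qquad \ell_0\le\ell\le T^{1/40},\qquad \exp(-T^{1/40})\le\ep\le T^{-2}.
\end{equation}
Throughout this section, $T_0$ and the constants $c,c_1,c_2,\dots$ depend only on $w$, $f$, $\A$ and $c_0$. The value of $c$ may change from line to line.

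The items $\phi=(\phi_1,\dots,\phi_N)$ are uniform on $\ring^N$ and independent of the noise. A \emph{code} consists of two measurable maps. The encoder selects an initial state $u(\cdot,0)=w_\ell*r^\phi$ with $\|r^\phi\|_\infty\le T$. The decoder produces a report $\hat\phi\in\ring^N$ from the entire field $u(\cdot,T)$. Performance is measured by
\[
\mathrm{MSE}=\mathbb E\,\frac1N\sum_{i=1}^N\operatorname{dist}(\hat\phi_i,\phi_i)^2 .
\]

\begin{theorem}\label{thm:converse}
Under these assumptions, for every $N\ge1$ and every code,
\[
\mathrm{MSE}\ge\frac{\ell^2}{4\pi\e}\left(\ep\,T^{-c}\right)^{n_+/N},\qquad n_+=2m+\frac{5\beta\ell}{\log T}.
\]
For the wizard hat, $n_+=4+10\ell/\log T$.
\end{theorem}

We show that each trial nearly stops at some time during the delay. Noise makes it unlikely to stop near an unstable state. Near the remaining states Eq.~\eqref{count} applies, so that at most $n_+$ coordinates pass through the pause.

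\subsection{Resting windows}

We absorb $\A$ into $f$ and write $G(u)=-u+w_\ell*f(u)$. Following \citet{kuehn19}, we use the Hilbert space $\HH$ of real functions $\psi=\sum_k\psi_k\e^{ikx}$ with
\[
\|\psi\|^2=\ell\sum_k|\psi_k|^2/\hat w(k)<\infty ,
\]
where $\psi_k=0$ if $\hat w(k)=0$. Parseval's identity and the Cauchy--Schwarz inequality give
\[
\langle w_\ell*h,\psi\rangle=\int h\psi,\qquad \|\psi\|_\infty+\|\psi\|_2\le c\|\psi\|,\qquad \|w_\ell*h\|\le c\|h\|_2 .
\]
On $\HH$ we have $G=-\nabla\mathcal E$, where $\mathcal E(v)=\frac12\|v\|^2-\int F(v)$ and $F(s)=\int_0^sf$.

The derivative of $G$ at $y$ is the self-adjoint operator $\LL_y\psi=-\psi+w_\ell*(f'(y)\psi)$, and $\|\LL_y\|\le c$. Let $\mu=f'(y)\,\d x$ and let $\iota:\HH\to L^2(\mu)$ be the natural map. Then $\LL_y+1=\iota^*\iota$ and $K_\mu=\iota\iota^*$. These operators share their nonzero eigenvalues and their trace $w_\ell(0)\mu(\ring)\le c\ell$. If $u-\tilde u\in\HH$, the mean value theorem gives
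\begin{equation}\label{secant}
G(u)-G(\tilde u)=(\LL_y+B)(u-\tilde u),\qquad\|B\|\le c\left(\|u-y\|_\infty+\|\tilde u-y\|_\infty\right).
\end{equation}

We solve Eq.~\eqref{field} pathwise. Write $u=v+\eta$, where $\eta=\sqrt\ep\int_0^t\e^{s-t}\d Z(s)$. Then $v$ solves a Lipschitz equation in $\HH$,
\begin{equation}\label{veq}
\dot v=G(v)+h,\qquad h=w_\ell*[f(v+\eta)-f(v)],\qquad\|h\|\le c\sqrt\ell\,\|\eta\|_\infty .
\end{equation}
By Eq.~\eqref{noise}, $\eta$ has variance at most $c\ep$ and mean squared increments at most $c\ep(|x-x'|+|t-t'|)$. Dudley's entropy bound and Gaussian concentration \citep{adler07}, applied on unit squares, give
\begin{equation}\label{tail}
\mathbb P\Big(\sup_{\ring\times[0,T]}|\eta|>s\sqrt\ep\Big)\le c\,\ell T\,\e^{-s^2/c}\qquad(s>0).
\end{equation}

We introduce the scales
\[
\gamma=T^{-1/5},\qquad S=T^{1/4},\qquad\delta=c_1\sqrt{\ell/T},\qquad\rho=S\delta ,
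\]
where $c_1$ is fixed in the next proof. By Eq.~\eqref{regime}, as $T\to\infty$,
\begin{equation}\label{scales}
\rho=o(\gamma/\ell),\qquad \ell+\log T+\log(1/\ep)=o(\gamma S).
\end{equation}
The \emph{windows} are the intervals $[t_i-S,t_i]$, where $t_i=T/2+iS$ and $1\le i\le T/(4S)$. A \emph{trial} is the solution for one value of $\phi$ and one noise path. It \emph{rests at $y$} in a window if $\|v-y\|\le2\rho$ and $\|\eta\|_\infty\le\rho$ throughout that window.

\begin{lemma}\label{lem:rest}
There is a set $\mathcal Y\subset\HH$ with $\log|\mathcal Y|\le c(\ell+\log T)$ such that every trial with $\sup|\eta|\le T^{-1/2}$ rests at some $y\in\mathcal Y$ in some window.
\end{lemma}

\begin{proof}
Since $f$ is bounded, $\|v(t)\|\le\e^{-t}\|v(0)\|+c\sqrt\ell$. For $t\ge T/2$ this gives $\|v\|\le c\sqrt\ell$ and $|\mathcal E(v)|\le c\ell$. By Eq.~\eqref{veq}, we have $\|h\|^2\le c\ell/T$ and
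\[
\frac{\d}{\d t}\mathcal E(v)\le-\frac12\|G(v)\|^2+\frac12\|h\|^2 .
\]
Hence $\int_{T/2}^T(\|G(v)\|^2+\|\dot v\|^2)\,\d t\le c\ell$. If $c_1$ is large enough, the integral over one of the windows is at most $S\delta^2$. In that window $v$ travels a distance at most $S\delta=\rho$, and it visits the set
\[
\Gamma=\{v\in\HH:\|G(v)\|\le\delta\}.
\]
Since $T^{-1/2}\le\rho$, it remains to cover $\Gamma$ by $\e^{c(\ell+\log T)}$ balls of radius $\rho$.

For $v\in\Gamma$, define $R=(R_+,R_-):\ring\to\mathbb R^{2m}$ by $R_\pm(x)=\int_0^\infty\e^{-\Lambda s}q\,f(v(x\mp s))\,\d s$. Then
\[
|R|\le c,\qquad R_\pm'=\pm\left(qf(v)-\Lambda R_\pm\right),\qquad v=p^\top(R_++R_-)-G(v).
\]
For two elements of $\Gamma$ we therefore have $|(R-\tilde R)'|\le c_2(|R-\tilde R|+\delta)$.

Choose at most $1+c\ell/\log T$ points on the ring, with gaps at most $(\log T)/(10c_2)$. Partition $\mathbb R^{2m}$ into cubes of diameter $\delta$, and classify $v$ by the cubes that contain $R$ at the chosen points. There are at most $(c/\delta)^{2m(1+c\ell/\log T)}\le\e^{c(\ell+\log T)}$ classes.

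Within a class, Gronwall's inequality gives $\|R-\tilde R\|_\infty\le2\delta T^{1/10}$, and hence $\|v-\tilde v\|_\infty\le c\delta T^{1/10}$. Since $v=w_\ell*f(v)-G(v)$, we conclude that
\[
\|v-\tilde v\|\le2\delta+c\sqrt\ell\,\delta T^{1/10}\le\rho .
\]
Let $\mathcal Y$ contain one element of each nonempty class.
\end{proof}

Next we use a cone inequality, as in the theory of exponential attractors \citep{eden94}. Fix $y\in\mathcal Y$. By the trace bound, $\LL_y$ has at most $c\ell$ eigenvalues in $[-\gamma,\gamma]$. We can thus choose $\sigma_+\in[\gamma/2,\gamma]$ and $\sigma_-\in[-\gamma,-\gamma/2]$ at distance at least $\gamma/(c\ell)$ from its spectrum. Let $P_\pm$ be the spectral projection of $\LL_y$ for $(\sigma_\pm,\infty)$, and put
\[
V_\pm(\psi)=\|P_\pm\psi\|^2-\|(1-P_\pm)\psi\|^2 .
\]
Suppose that $\dot\psi=(\LL_y+B(t))\psi$ with $\|B\|\le c\rho$. Then Eq.~\eqref{scales} gives
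\begin{equation}\label{cone}
\frac{\d}{\d t}V_\pm-2\sigma_\pm V_\pm\ge2\big\langle|\LL_y-\sigma_\pm|\,\psi,\psi\big\rangle-2\|B\|\,\|\psi\|^2\ge0 .
\end{equation}

\begin{lemma}\label{lem:escape}
Suppose that $\LL_y$ has an eigenvalue $\lambda>\gamma$. For each $\phi$, the probability of resting at $y$ in a given window is at most $c\,\ep^{-1/2}\e^{-\gamma S/2}$.
\end{lemma}

\begin{proof}
Let $\chi$ be a unit eigenvector for $\lambda$. Let $\bar\chi(t)$ be the path that vanishes until the window starts, grows linearly to $\chi$ in one time unit, and then stays constant. Since $\hat C\ge\hat w$, this path has norm at most one in the Cameron--Martin space of $Z$. We can therefore write $Z=Z^\perp+\xi\bar\chi$, where $\xi$ is a scalar Gaussian of variance at least one, independent of $Z^\perp$.

Fix $Z^\perp$, and suppose that two values $\xi,\xi'$ both give trials that rest at $y$ in the window. Put $s=\sqrt\ep\,(\xi-\xi')$. The difference $\psi$ of the two solutions lies in $\HH$ and vanishes when the window starts. By Eq.~\eqref{secant} it obeys $\dot\psi=(\LL_y+B)\psi$ with $\|B\|\le c\rho$, apart from a forcing $s\chi$ during the first time unit. At the end of that unit,
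\[
\psi=s\left[\lambda^{-1}(\e^\lambda-1)\chi+O(\rho)\right],\qquad\text{so}\qquad V_+(\psi)\ge s^2/2 .
\]
Eq.~\eqref{cone} now gives $\|\psi(t_i)\|^2\ge\frac12s^2\e^{\gamma(S-1)}$.

On the other hand, the two values of $v$ differ by at most $4\rho$ in $\HH$, and the two values of $\eta$ differ by at most $|s|$. Hence $|s|\le c\,\e^{-\gamma S/2}$. The values of $\xi$ that lead to rest thus lie in an interval of length $c\,\ep^{-1/2}\e^{-\gamma S/2}$. The density of $\xi$ is at most one, which proves the claim.
\end{proof}

\subsection{Performance of arbitrary codes}

States within $O(\sqrt\ep)$ of each other cannot later be told apart reliably. The proof is the coupling by change of measure of \citet{arnaudon06}.

\begin{lemma}\label{lem:harnack}
Let $\mathbb P_u$ denote the law of Eq.~\eqref{field} started from $u\in C(\ring)$. If $\|u_0-\tilde u_0\|\le3\sqrt\ep$ and $t\ge1$, then for every Borel set $\mathcal B\subset C(\ring)$,
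\[
\mathbb P_{u_0}(u(t)\in\mathcal B)\le c\,\mathbb P_{\tilde u_0}(u(t)\in\mathcal B)^{1/2}.
\]
\end{lemma}

\begin{proof}
Let $\tilde u$ start from $\tilde u_0$. Put $\psi=u_0-\tilde u_0$ and $u(s)=\tilde u(s)+(1-s)_+\psi$. Then $u$ solves Eq.~\eqref{field} with $\d Z$ replaced by $\d Z+b\,\d s$, where
\[
b=\ep^{-1/2}\left[G(\tilde u)-G(u)-\psi\right]1_{\{s\le1\}},\qquad\|b\|\le c .
\]
Since $\hat C\ge\hat w$, the same bound holds in the Cameron--Martin norm of $C$. Girsanov's theorem \citep{daprato14} provides a density $\mathcal D$, with $\mathbb E\mathcal D^2\le c$, under which $u$ has law $\mathbb P_{u_0}$. As $u(t)=\tilde u(t)$, the left side of the claim equals $\mathbb E[\mathcal D\,1_{\mathcal B}(\tilde u(t))]$. The Cauchy--Schwarz inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
Call $y\in\mathcal Y$ \emph{good} if $\LL_y\le\gamma$. For such $y$, Theorem~\ref{thm:sum} applies to $\mu=f'(y)\,\d x$; it does not require $y$ to be stationary. Eq.~\eqref{count}, with delay $1/\gamma$, gives
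\[
\operatorname{rank}P_-\le2m+\frac{\beta\ell}{\log(1/\gamma)}=n_+ .
\]
Cover the unit ball of the range of $P_-$ by at most $(3/\sqrt\ep)^{n_+}$ balls of radius $\sqrt\ep$.

A \emph{label} is a triple $(i,y,b)$ consisting of a window, a good state and one of these balls. The number of labels is at most
\[
\mathcal M=T\,|\mathcal Y|\,(9/\ep)^{n_+/2}.
\]
Order the labels so that earlier windows come first. Give a trial the first label for which it rests at $y$ in window $i$ and $P_-(v(t_i)-y)\in b$. Whether a trial has this label depends only on $\phi$ and on the noise up to time $t_i$. By Eq.~\eqref{tail} and Lemmas~\ref{lem:rest} and~\ref{lem:escape}, the probability of having no label is at most
\[
c\,\ell T\e^{-T/c}+c\,T|\mathcal Y|\,\ep^{-1/2}\e^{-\gamma S/2}\le\tfrac14 ,
\]
where we used Eq.~\eqref{scales}.

Let $\psi$ be the difference of two trials with the same noise and the same label. By Eqs.~\eqref{secant} and~\eqref{cone},
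\[
V_-(\psi(t_i))\ge-(4\rho)^2\e^{-\gamma S}\ge-\ep .
\]
Also $\|P_-\psi(t_i)\|\le2\sqrt\ep$. Therefore
\begin{equation}\label{close}
\|\psi(t_i)\|^2=2\|P_-\psi(t_i)\|^2-V_-(\psi(t_i))\le9\ep .
\end{equation}

For $\varrho>0$, let $\mathcal B_\phi$ be the set of reports within root mean square distance $\varrho$ of $\phi$. Call a trial successful if its report lies in $\mathcal B_\phi$. The unit ball of $\mathbb R^N$ has volume at most $(2\pi\e/N)^{N/2}$. So a fixed report is successful for a set of $\phi$ of probability at most
\[
\nu=(2\pi\e\,\varrho^2/\ell^2)^{N/2}.
\]

Fix a label and the noise up to its time $t_i$. Let $\Phi$ be the set of $\phi$ with this label, and let $|\Phi|$ be its probability. If $\Phi$ is nonempty, let $\pi_0$ be the conditional law of the report for one of its elements. By Eq.~\eqref{close}, the Markov property and Lemma~\ref{lem:harnack}, each $\phi\in\Phi$ succeeds with conditional probability at most $c\,\pi_0(\mathcal B_\phi)^{1/2}$. With $\d\phi$ denoting the uniform probability measure, Fubini's theorem gives
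\[
\int_\Phi\pi_0(\mathcal B_\phi)^{1/2}\,\d\phi\le|\Phi|^{1/2}\Big(\int\pi_0(\mathcal B_\phi)\,\d\phi\Big)^{1/2}\le\sqrt{\nu|\Phi|}.
\]

We now average over the noise and sum over the labels, which are disjoint events. By the Cauchy--Schwarz inequality,
\[
\mathbb P(\text{success})\le\tfrac14+c_3\sqrt{\nu\mathcal M}.
\]
Choose $\varrho$ so that $\nu=1/(16c_3^2\mathcal M)$. A trial then fails with probability at least $1/2$, and
\[
\mathrm{MSE}\ge\frac{\varrho^2}2=\frac{\ell^2}{4\pi\e}\,\nu^{2/N}.
\]
Finally, $\nu^2\ge\ep^{n_+}\e^{-c(\ell+\log T)}\ge(\ep T^{-c})^{n_+}$, because $n_+\log T=2m\log T+5\beta\ell$.
\end{proof}

Suppose instead that the error is scored after the best matching of reports to items, as is natural for unlabeled bumps. Then $\nu$ gains a factor $N!$, and the lower bound loses at most a factor $N^2$.

\subsection{Performance of multiple bumps}

We return to the wizard hat. Say that $f$ \emph{supports a stable bump} if it vanishes on $(-\infty,\theta]$ for some $\theta>0$, and there is a nonzero solution $U_*=w*f(U_*)$ on the line with the following properties. The rate $r_*=f(U_*)$ has compact support, and the operator with kernel $w(x-y)$ on $L^2(f'(U_*)\,\d x)$ is at most one.

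Such smooth sigmoids exist. Let $r_*$ be the convolution of $1_{[0,2]}$ with a narrow, even, nonnegative mollifier. Then $U_*=w*r_*$ is $C^1$-close to the profile $U_2$ of Eq.~\eqref{amari}. It is strictly monotone across the two transition layers of $r_*$, larger between them and smaller outside them. So the relation $f(U_*)=r_*$ defines a smooth nondecreasing $f$ with a positive threshold. As the mollifier narrows, the gain measure concentrates on two atoms, whose eigenvalues are $1$ and $(1+w(2))/(1-w(2))<0.8$. For a narrow mollifier, only one eigenvalue therefore exceeds $0.9$. It equals $1$, because $U_*'$ is an eigenfunction.

\begin{theorem}\label{thm:achieve}
In the setting of Theorem~\ref{thm:converse}, let $w$ be the wizard hat and let $\A f$ support a stable bump. For every $N\ge1$ there is a code with
\[
\mathrm{MSE}\le\ell^2\left(\ep\,T^{10}\right)^{n_-/N},\qquad n_-=\left\lfloor\frac{\ell}{3\log T}\right\rfloor .
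\]
\end{theorem}

\begin{proof}
The claim is trivial unless $n_-\ge1$ and $\ep<T^{-10}$. We store the items in small displacements of $n_-$ bumps. Put $d=\ell/n_-\ge3\log T$, and define
\[
U=\sum_{j\in\mathbb Z}U_*(\cdot-jd),\qquad\chi_j=w_\ell*r_*'(\cdot-jd),\qquad\mathcal X=\operatorname{span}\{\chi_1,\dots,\chi_{n_-}\}.
\]
Choose a bounded interval outside which $|U_*|<\theta/2$, and call its translates by $jd$ the cores. Outside the cores $U<\theta$, so $f(U)=f'(U)=0$ there. Up to uniform errors $O(d\e^{-d})$, the following hold.
\begin{itemize}
\item On core $j$, we have $U=U_*(\cdot-jd)$ and $\chi_j=U_*'(\cdot-jd)$.
\item On the other cores, $\chi_j=0$.
\item The kernel $w_\ell$ equals $w$ within a core and vanishes between different cores.
\end{itemize}
Since $r_*'=f'(U_*)U_*'$, it follows that $\langle\chi_i,\chi_j\rangle=\delta_{ij}\int f'(U_*)U_*'^2+O(d\e^{-d})$, where the integral is positive. Using the stability of $U_*$ on each core, it also follows that
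\begin{equation}\label{almost}
\max\Big\{\|G(U)\|,\ \sup\operatorname{spec}\LL_U,\ \big\|\LL_U|_{\mathcal X}\big\|\Big\}\le c\,\ell^2d\e^{-d}\le T^{-5/2}.
\end{equation}

Start the field from $U+\zeta$, where $\zeta\in\mathcal X$ and $\|\zeta\|\le T^{-3/2}$. This is a permitted initial state. Let $v_\zeta$ be the noise-free solution. We work on the event $\sup|\eta|\le T\sqrt\ep$, on which $\|h\|\le T^{3/2}\sqrt\ep\le T^{-7/2}$.

In the ball $\|v-U\|\le T^{-5/4}$, Eqs.~\eqref{secant} and~\eqref{almost} give $G$ the one-sided Lipschitz constant $cT^{-5/4}$. Gronwall factors over $[0,T]$ are therefore at most $2$. Both $v$ and $v_\zeta$ stay within $6T^{-3/2}$ of $U$, so they never leave the ball, and
\[
\|v(T)-v_\zeta(T)\|\le2T^{5/2}\sqrt\ep .
\]
For $\psi=v_\zeta-v_{\zeta'}$ we have $\|(\LL_U+B)\psi(0)\|\le cT^{-5/4}\|\psi(0)\|$. Gronwall's inequality, applied to $\psi-\psi(0)$, then gives $\|\psi(T)-\psi(0)\|\le\frac12\|\psi(0)\|$.

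Let $\Pi$ be the orthogonal projection onto $\mathcal X$. Since $\langle\chi_j,v\rangle=\int r_*'(x-jd)\,v(x)\,\d x$, it extends to continuous functions, with $\|\Pi\eta\|\le c\sqrt\ell\,\|\eta\|_\infty$. We obtain
\[
\|\Pi u(T)-\Pi v_\zeta(T)\|\le T^3\sqrt\ep,\qquad\|\Pi v_\zeta(T)-\Pi v_{\zeta'}(T)\|\ge\tfrac12\|\zeta-\zeta'\| .
\]
Hence codewords $\zeta$ at mutual distance at least $5T^3\sqrt\ep$ are decoded correctly. By comparing volumes, the ball of radius $T^{-3/2}$ in $\mathcal X$ contains at least $\mathcal N=(\ep T^{10})^{-n_-/2}$ such codewords.

Quantize each item to $\lfloor\mathcal N^{1/N}\rfloor\ge\frac12\mathcal N^{1/N}$ equally spaced values, and assign distinct codewords to the quantized tuples. Quantization contributes at most $\frac13\ell^2\mathcal N^{-2/N}$ to the MSE. By Eq.~\eqref{tail}, decoding failures contribute at most $c\,\ell^3T\e^{-T^2/c}$. This is smaller still, since $\mathcal N^{-2}\ge\exp(-T^{1/20})$.
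\end{proof}

\section{Extensions to multiple layers and stronger inhibition}

\citet{krishnan18} represent a second stimulus feature by $M$ coupled rings. The linearization of such a network is
\[
\partial_t\psi_a=-\psi_a+\sum_{b=1}^M\int_\ring (w_{ab})_\ell(x-y)\,\psi_b(y)\,\mu_b(\d y),\qquad a=1,\dots,M .
\]
We assume that
\begin{equation}\label{layers}
w_{ab}(x)=w_{ba}(x)=p_a^\top\e^{-\Lambda|x|}q_b,\qquad w_{aa}(0)>0,
\end{equation}
with an $m\times m$ matrix $\Lambda$ as in Eq.~\eqref{kernel}. Symmetric wizard hat couplings of any amplitudes and positive widths have this exponential form with $m\le2M^2$, using one Jordan block for each ordered pair of layers. We impose no sign condition on the Fourier transform. The case $M=1$ thus includes kernels dominated by inhibition. The operator $K_\mu$ and the lifetimes are defined as before.

\begin{theorem}\label{thm:layers}
For kernels satisfying Eq.~\eqref{layers}, there are constants $\ell_1$ and $\beta_1$, depending only on the kernels, with the following property. If $\ell\ge\ell_1$ and the finite measures $\mu_a\ge0$ satisfy $K_\mu\le3/2$, then
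\[
\sum_{j>2m}\log\tau_j\le\beta_1\ell .
\]
\end{theorem}

\begin{proof}
Here $c$ depends only on the kernels. Choose $s>0$ and $\ell_1$ so that $(w_{aa})_\ell\ge w_{aa}(0)/2$ on $[-s,s]$ for all $a$ and all $\ell\ge\ell_1$. Testing $K_\mu\le3/2$ on the indicator of an arc $I$ of length $s$ in layer $a$ gives $\mu_a(I)\le3/w_{aa}(0)$. The total mass is therefore at most $c\ell$. We use only this consequence of the hypothesis, and lumping preserves it. So we may assume that there are finitely many atoms.

Order the atoms of all layers by position. In Eq.~\eqref{rational}, use $p_a$ for the row and $q_a$ for the column of an atom in layer $a$. The proofs of Lemma~\ref{lem:twist}(a) and (b) are then unchanged. The Fourier expansion in Eq.~\eqref{poisson}, now with the matrix $\hat w(k)$, bounds the trace norm:
\[
\|K(z)\|_1\le\Big(\sum_a\mu_a(\ring)\Big)\,\frac1\ell\sum_k\|\hat w(k)\|\le c\ell .
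\]
Any subproduct of the numbers $|\lambda_j(z)|$ is thus at most $\e^{c\ell}$. By (b), we have $|\lambda_j(z)|\le|\lambda_{j+2m}|$ whenever the right side is less than one. Together with (a), this gives $\e^{-\beta\ell}\le\e^{c\ell}\prod_{j>2m}|\lambda_j|$.
\end{proof}

\section{Discussion}

For admissible kernels, slots and resources appear as two parts of a single inequality. The order of the kernel sets the number of exempt modes, and its decay rates set the logarithmic lifetime that the remaining modes must share. Synaptic strength, thresholds and the shape of the firing rate can redistribute this supply, or leave some of it unused. At a stable state they cannot exceed it. The number four reflects the order of the wizard hat, and we attach no psychological meaning to its agreement with classical estimates of WM capacity.

The optimal synaptic strength found by \citet{krishnan18} concerns the error of one particular code, and our results do not conflict with it. They identify a limit that no such optimization can remove. In the setting of Theorem~\ref{thm:achieve}, the best attainable error scales as $\ep^{n/N}$, up to replacing $\ep$ by $\ep T^{\pm c}$, with
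\[
\left\lfloor\frac{\ell}{3\log T}\right\rfloor\le n\le4+\frac{10\,\ell}{\log T}.
\]
In the theory of \citet{koyluoglu17}, the number of storage channels is a parameter. Here its order of magnitude follows from the circuit, and it decreases with the delay.

Several restrictions remain. The constants in the sum rule are sharp for the wizard hat, but we have not found the best constant in the recall exponent. The regime \eqref{regime} is asymptotic and is not meant for behavioral values of $T$. The recall theorems also do not cover the Heaviside rate or the rank-two multiplicative noise used by \citet{krishnan18}. Theorem~\ref{thm:converse} allows codes that change throughout the delay, so it answers their closing question for this class of fields. However, its proof uses the gradient structure, and it says nothing about oscillatory or chaotic circuits.

Some hypothesis on the kernel is necessary. With compactly supported coupling, distant bumps do not interact, and a long ring can have arbitrarily many neutral modes. It would be valuable to know what replaces Eq.~\eqref{sumrule} for Gaussian coupling and for feature spaces of higher dimension.

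\begin{thebibliography}{99}\small

\bibitem[Adler and Taylor(2007)]{adler07} Adler RJ, Taylor JE (2007) Random Fields and Geometry. Springer

\bibitem[Amari(1977)]{amari77} Amari S (1977) Dynamics of pattern formation in lateral-inhibition type neural fields. Biol Cybern 27:77--87

\bibitem[Arnaudon et~al.(2006)]{arnaudon06} Arnaudon M, Thalmaier A, Wang FY (2006) Harnack inequality and heat kernel estimates on manifolds with curvature unbounded below. Bull Sci Math 130:223--233

\bibitem[Bays and Husain(2008)]{bays08} Bays PM, Husain M (2008) Dynamic shifts of limited working memory resources in human vision. Science 321:851--854

\bibitem[Bode(1945)]{bode45} Bode HW (1945) Network Analysis and Feedback Amplifier Design. Van Nostrand

\bibitem[Burak and Fiete(2012)]{burak12} Burak Y, Fiete IR (2012) Fundamental limits on persistent activity in networks of noisy neurons. Proc Natl Acad Sci USA 109:17645--17650

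\bibitem[Carroll et~al.(2014)]{carroll14} Carroll S, Josi\'c K, Kilpatrick ZP (2014) Encoding certainty in bump attractors. J Comput Neurosci 37:29--48

\bibitem[Craig and Simon(1983)]{craig83} Craig W, Simon B (1983) Log H\"older continuity of the integrated density of states for stochastic Jacobi matrices. Commun Math Phys 90:207--218

\bibitem[Da~Prato and Zabczyk(2014)]{daprato14} Da Prato G, Zabczyk J (2014) Stochastic Equations in Infinite Dimensions, 2nd edn. Cambridge University Press

\bibitem[Eden et~al.(1994)]{eden94} Eden A, Foias C, Nicolaenko B, Temam R (1994) Exponential Attractors for Dissipative Evolution Equations. Wiley

\bibitem[Edin et~al.(2009)]{edin09} Edin F, Klingberg T, Johansson P, McNab F, Tegn\'er J, Compte A (2009) Mechanism for top-down control of working memory capacity. Proc Natl Acad Sci USA 106:6802--6807

\bibitem[Gesztesy and Makarov(2003)]{gesztesy03} Gesztesy F, Makarov KA (2003) (Modified) Fredholm determinants for operators with matrix-valued semi-separable integral kernels revisited. Integr Equ Oper Theory 47:457--497

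\bibitem[Guo and Chow(2005)]{guo05} Guo Y, Chow CC (2005) Existence and stability of standing pulses in neural networks: II. Stability. SIAM J Appl Dyn Syst 4:249--281

\bibitem[Kilpatrick et~al.(2013)]{kilpatrick13} Kilpatrick ZP, Ermentrout B, Doiron B (2013) Optimizing working memory with heterogeneity of recurrent cortical excitation. J Neurosci 33:18999--19011

\bibitem[Kolodina et~al.(2017)]{kolodina17} Kolodina K, Kostrykin V, Oleynik A (2017) Existence and stability of periodic solutions in a neural field equation. arXiv:1712.09688

\bibitem[Koyluoglu et~al.(2017)]{koyluoglu17} Koyluoglu OO, Pertzov Y, Manohar S, Husain M, Fiete IR (2017) Fundamental bound on the persistence and capacity of short-term memory stored as graded persistent activity. eLife 6:e22225

\bibitem[Krishnan et~al.(2018)]{krishnan18} Krishnan N, Poll DB, Kilpatrick ZP (2018) Synaptic efficacy shapes resource limitations in working memory. J Comput Neurosci 44:273--295. arXiv:1710.11612

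\bibitem[Kuehn and T\"olle(2019)]{kuehn19} Kuehn C, T\"olle JM (2019) A gradient flow formulation for the stochastic Amari neural field model. J Math Biol 79:1227--1252

\bibitem[Laing et~al.(2002)]{laing02} Laing CR, Troy WC, Gutkin B, Ermentrout GB (2002) Multiple bumps in a neuronal model of working memory. SIAM J Appl Math 63:62--97

\bibitem[Luck and Vogel(1997)]{luck97} Luck SJ, Vogel EK (1997) The capacity of visual working memory for features and conjunctions. Nature 390:279--281

\bibitem[Ma et~al.(2014)]{ma14} Ma WJ, Husain M, Bays PM (2014) Changing concepts of working memory. Nat Neurosci 17:347--356

\bibitem[S\'agodi et~al.(2024)]{sagodi24} S\'agodi \'A, Mart\'in-S\'anchez G, Sok\'o\l{} P, Park IM (2024) Back to the continuous attractor. Adv Neural Inf Process Syst 37

\bibitem[Sims et~al.(2012)]{sims12} Sims CR, Jacobs RA, Knill DC (2012) An ideal observer analysis of visual working memory. Psychol Rev 119:807--830

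\bibitem[Thouless(1972)]{thouless72} Thouless DJ (1972) A relation between the density of states and range of localization for one dimensional random systems. J Phys C 5:77--81

\bibitem[Wei et~al.(2012)]{wei12} Wei Z, Wang XJ, Wang DH (2012) From distributed resources to limited slots in multiple-item working memory: a spiking network model with normalization. J Neurosci 32:11228--11240

\end{thebibliography}

\end{document}
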